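# CENTRAL LIMIT THEORY FOR LIPSCHITZ MAPPINGS OF SAMPLE MEANS THAT NEED NOT BE ASYMPTOTICALLY NORMAL

Claude

*Autonomous unpublished manuscript*

## FOREWORD

King's central limit theorem for Lipschitzian multifunctions assumes that the sample means are asymptotically normal in the Banach space on which the mapping is defined. For independent, identically distributed observations in a separable Banach space, we show that a finite second moment can replace this assumption. The values of the mapping must be recentered, and King's Lipschitz and differentiability conditions are put in a form involving two norms. When the norms coincide, his theorem is recovered. For single-valued Lipschitz functions we also give a necessary and sufficient condition for the recentered values to converge jointly with the normalized sample mean, the latter taken in the weaker norm.

## CONTENTS

1. Introduction
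2. Limit Points of Distributions Induced by Lipschitz Functions
3. Mean Difference Quotients and Convergence in Distribution
4. Incremental Pseudo-Derivatives and the Central Limit Theorem

## 1. Introduction

Let $\xi,\xi_1,\xi_2,\ldots$ be independent, identically distributed, integrable random variables in a separable Banach space $Z$. Put
$$\bar z=E\xi,\qquad z_N=\frac1N\sum_{i=1}^N\xi_i,\qquad w_N=\sqrt N(z_N-\bar z).$$
Can a Lipschitz mapping of $z_N$ have an asymptotic distribution when $w_N$ has none in $Z$, and which derivative describes it?

King [**13**; Thm. 4.6] assumes that $w_N$ converges in distribution in $Z$ to a normal variable $\mathfrak z$. He considers a closed-valued measurable multifunction $F:Z\rightrightarrows\mathbb R^n$ with
$$\emptyset\ne F(z)\subset\bar x+\kappa\|z-\bar z\|B\quad\text{for $z$ near }\bar z,\tag{1.1}$$
where $B$ is the closed unit ball. Its upper pseudo-derivative $F^+_{\bar z}(y)$ consists of the limits of $(a_k-\bar x)/t_k$, where $t_k\downarrow0$, $u_k\to y$ and $a_k\in F(\bar z+t_ku_k)$. He proves that if $F(z_N)$ and $F^+_{\bar z}(\mathfrak z)$ are a.s. singletons, then selections $x_N\in F(z_N)$ satisfy
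$$\sqrt N(x_N-\bar x)\to F^+_{\bar z}(\mathfrak z)\quad\text{in distribution.}\tag{1.2}$$

The assumption on $w_N$ can fail for bounded observations. In $Z=\ell_1$, let $\xi$ take each of the values $\pm e_j$ with probability $p_j/2$, and let $f$ be the norm. The coordinates of $w_N$ converge to independent variables $\mathfrak z^{(j)}\sim N(0,p_j)$. If $\sum\sqrt{p_j}=\infty$, then $\mathfrak z\notin\ell_1$, and the limit suggested by (1.2) is $\sum|\mathfrak z^{(j)}|=\infty$. Nevertheless, we shall see that
$$\sqrt N\big(f(z_N)-Ef(z_N)\big)\to\sum_j\big(|\mathfrak z^{(j)}|-E|\mathfrak z^{(j)}|\big)\quad\text{in distribution.}\tag{1.3}$$
Although the derivative is infinite at $\mathfrak z$, its increments $\sum(|\mathfrak z^{(j)}+h^{(j)}|-|\mathfrak z^{(j)}|)$ are finite for $h\in\ell_1$. They are also the increments of the limit in (1.3).

We therefore base the theory on increments. Throughout, $Y$ is a separable Banach space containing $Z$ densely, with $\|z\|_Y\le\|z\|$, such that
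$$w_N\to\mathfrak z\quad\text{in distribution in }Y,\tag{1.4}$$
where $\mathfrak z$ is centered normal, with law $\gamma$. Such a space exists whenever
$$E\|\xi\|^2<\infty.\tag{1.5}$$
Indeed, take a sequence $\ell_j$ in the unit ball of $Z^*$ that separates points, and complete $Z$ in the norm $(\sum2^{-j}\ell_j(z)^2)^{1/2}$. The result is a Hilbert space, where (1.5) implies (1.4). The mappings we study need not be continuous, or even locally bounded, in the norm of $Y$.

Section 2 shows that under (1.5) every limit point of the centered fluctuations of a Lipschitz function is a function of $\mathfrak z$. No differentiability or convexity is needed. Section 3 deduces an exact criterion for convergence jointly with $w_N$. The main result, Theorem 4.4, treats multifunctions. It assumes (1.5) or $Y=Z$, a two-norm version of (1.1), and almost sure single-valuedness of a pseudo-derivative formed from increments. The case $Y=Z$ gives King's theorem.

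The delta theorems of King [**14**], Shapiro [**19**], Dümbgen [**9**], Lachout [**16**] and Fang and Santos [**10**] start from weak convergence in the topology in which the mapping is differentiated. Normal approximations of a different kind are known for smooth functionals; see Koltchinskii and Zhilova [**15**], Jourdain and Tse [**12**], and Chang and Kuchibhotla [**7**].

The work closest to ours concerns transportation costs. Del Barrio and Loubes [**4**] centered the empirical cost at its expectation and used the Efron–Stein inequality to prove asymptotic normality when the dual solution is unique. We borrow both devices. Non-normal limits like (1.3) were found for the Kantorovich distance on the line by del Barrio, Giné and Matrán [**2**; Thm. 5.1], and extended in [**3**; Thm. 2.1]. Those results concern one functional, which has an explicit integral formula. The contribution here is a theory of such limits for general Lipschitz mappings.

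Other ingredients are classical. The bound on the variance of $\|w_N\|$ goes back to Yurinskii and de Acosta [**1**], and approximation by finite partitions is a standard method in [**17**]. The transform $h\mapsto E\varphi(\mathfrak z+h)$ is the $S$-transform of Gaussian analysis [**11**]. Moving the base point of a difference quotient is the idea behind strict derivatives [**8**].

We shall use four standard facts.

**(F1)** The mean of $m$ independent copies of an integrable, centered, $Z$-valued variable tends to zero in $L^1$ as $m\to\infty$ [**17**; Ch. 7].

**(F2)** If $g:Z\to\mathbb R$ is 1-Lipschitz and the $\zeta_i$ are independent and square integrable, then $\operatorname{Var}g(\sum\zeta_i)\le2\sum E\|\zeta_i\|^2$. This follows from the Efron–Stein inequality [**6**; Thm. 3.1].

**(F3)** If $\mathfrak g$ is centered normal in a finite-dimensional normed space and $\theta$ is real and 1-Lipschitz, then $\operatorname{Var}\theta(\mathfrak g)\le\sup_{\|\ell\|\le1}E\ell(\mathfrak g)^2$. This follows from the Gaussian Poincaré inequality [**6**; Thm. 3.20].

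**(F4)** Let $\mathfrak g$ be centered normal in a separable Banach space. Then $E\|\mathfrak g\|^2<\infty$. For $\ell$ in the dual space put $Q\ell=E[\ell(\mathfrak g)\mathfrak g]$ and $L_\ell=\exp(\ell(\mathfrak g)-\frac12E\ell(\mathfrak g)^2)$. The support of $\mathfrak g$ is the closure of the range of $Q$, and the Cameron–Martin formula
$$Eu(\mathfrak g+Q\ell)=E[L_\ell\,u(\mathfrak g)]$$
holds for Borel $u\ge0$ [**5**; Chs. 2, 3].

From now on $Q$ refers to $\mathfrak z$, and $H=QY^*$. Translation by an element of $H$ preserves $\gamma$-null sets. Write $\eta=\xi-\bar z$. Under (1.5) we have $Q\ell=E[\ell(\eta)\eta]$, so $H\subset Z$.

## 2. Limit Points of Distributions Induced by Lipschitz Functions

Our limit theorems hold jointly with (1.4), and we need a notation for this.

**Definition 2.1.** For random vectors $v_N$ and a Borel function $\varphi:Y\to\mathbb R^n$, write $v_N\rightsquigarrow\varphi$ if $(w_N,v_N)\to(\mathfrak z,\varphi(\mathfrak z))$ in distribution in $Y\times\mathbb R^n$.

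In that case, whenever a tuple $(w_N,v_N,\ldots)$ converges along a subsequence, the second component of the limit is a.s. $\varphi$ of the first. By tightness, finitely many relations $\rightsquigarrow$ therefore hold jointly.

**Proposition 2.2.** *Let $u:Y\to\mathbb R$ be Borel.*

(i) *If $u\in L^2(\gamma)$ and $Eu(\mathfrak z+h)=0$ for all $h\in H$, then $u(\mathfrak z)=0$ a.s.*

(ii) *If $u(\mathfrak z+h)=u(\mathfrak z)$ a.s. for each $h\in H$, then $u(\mathfrak z)$ is a.s. constant.*

**Proof.** In (i), for each $\ell\in Y^*$ the entire function $s\mapsto E[u(\mathfrak z)e^{s\ell(\mathfrak z)}]$ vanishes on the real axis, by (F4). Hence it vanishes at $s=i$. The signed measure $u\,d\gamma$ thus has zero Fourier transform, and is zero. For (ii), apply (i) to $\arctan u-E\arctan u(\mathfrak z)$. □

Assume (1.5) for the rest of this section, and fix $\varepsilon>0$. Simple functions of $\eta$ approximate $\eta$ in mean square, and conditional expectation is a contraction. So there is a Borel partition $A_1,\ldots,A_k$ of $Z$, with all $P(\eta\in A_j)>0$, such that
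$$s=\sum_jE[\eta\mid\eta\in A_j]\,1_{A_j}(\eta),\qquad r=\eta-s$$
satisfy $E\|r\|^2\le\varepsilon^2$. Splitting each $\eta_i=\xi_i-\bar z$ in this way gives
$$w_N=S_N+R_N,\qquad S_N=N^{-1/2}\sum s_i,\qquad R_N=N^{-1/2}\sum r_i.$$
The remainder $R_N$ may be large in norm, and it is not independent of $S_N$. It can nevertheless be averaged out.

**Proposition 2.3.** *There is $N_0$ such that, for all $N\ge N_0$ and every 1-Lipschitz $g:Z\to\mathbb R$, the function $\bar g(v)=Eg(v+R_N)$ satisfies*
$$\|g(w_N)-\bar g(S_N)\|_{L^2}\le2\varepsilon.$$

**Proof.** Let $T$ be the list of the cells containing $\eta_1,\ldots,\eta_N$, and let $\nu=(\nu_1,\ldots,\nu_k)$ be the cell counts. Given $T$, the vector $S_N$ is fixed and the $r_i$ are independent. By (F2),
$$\|g(w_N)-E[g(w_N)\mid T]\|_{L^2}\le\sqrt2\,\varepsilon.\tag{2.1}$$

Take independent variables $r_{ji}$, where $r_{ji}$ has the law of $r$ given $\eta\in A_j$. They are centered. For a vector $m$ of nonnegative integers put
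$$\Gamma(v,m)=Eg\Big(v+N^{-1/2}\sum_j\sum_{i\le m_j}r_{ji}\Big).$$
Then $E[g(w_N)\mid T]=\Gamma(S_N,\nu)$ and $\bar g(v)=E\Gamma(v,\nu')$, where $\nu'$ is a copy of $\nu$ independent of the sample.

Let $\delta=\varepsilon/(4k)$. By (F1) there is $C$ such that $E\|\sum_{i\le q}r_{ji}\|\le\delta q+C$ for all $j$ and $q$. Hence, for every $v$,
$$|\Gamma(v,m)-\Gamma(v,m')|\le N^{-1/2}\sum_j\big(\delta|m_j-m'_j|+C\big).$$
Since $\|\nu_j-\nu_j'\|_{L^2}\le\sqrt N$, Jensen's inequality gives
$$\|\Gamma(S_N,\nu)-\bar g(S_N)\|_{L^2}\le\varepsilon/4+kC/\sqrt N.$$
For large $N$ this is at most $\varepsilon/2$, whatever $g$ is. Add (2.1). □

**Theorem 2.4.** *Assume (1.5). Let $g_N:Z\to\mathbb R^n$ have a common Lipschitz constant, with $Eg_N(w_N)=0$. For every subsequence there are a further subsequence and a function $\psi\in L^2(\gamma;\mathbb R^n)$ such that, along it, for every $h\in H$,*
$$g_N(w_N+h)\rightsquigarrow\psi(\cdot+h)\qquad\text{and}\qquad Eg_N(w_N+h)\to E\psi(\mathfrak z+h).$$

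**Proof.** We may treat one coordinate at a time and take the Lipschitz constant to be 1. By (F2), $g_N(w_N+h)$ is bounded in $L^2$ for each $h$, so the second assertion follows from the first.

Choose a subsequence along which $(w_N,g_N(w_N))$ converges in distribution to some $(\mathfrak z,G)$. Then $G\in L^2$, and we define $\psi(\mathfrak z)=E[G\mid\mathfrak z]$. Fix $h=Q\ell$. Let $(\mathfrak z,G,G')$ be any limit point of $(w_N,g_N(w_N),g_N(w_N+h))$ along this subsequence. It suffices to prove that $G'=\psi(\mathfrak z+h)$ a.s.

*Reduction to finite dimensions.* Fix $\varepsilon>0$ and split $\eta=s+r$ as above. Let $V\subset Z$ be the span of the finitely many values of $s$. The vector $h'=E[\ell(\eta)s]$ lies in $V$, and $\|h-h'\|\le\varepsilon\|\ell(\eta)\|_{L^2}$.

The functions $\bar g_N(v)=Eg_N(v+R_N)$ are 1-Lipschitz. By Proposition 2.3, $|\bar g_N(0)|\le2\varepsilon+E\|S_N\|$ for large $N$, which is bounded because $V$ is finite-dimensional. After a further extraction, $\bar g_N$ converges locally uniformly on $V$ to a 1-Lipschitz function $\theta$, and
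$$(w_N,S_N,g_N(w_N),g_N(w_N+h))\to(\mathfrak z,\mathfrak s,G,G')\quad\text{in distribution.}$$
By the scalar central limit theorem, $(\mathfrak z,\mathfrak s)$ is centered normal in $Y\times V$, with the covariance of $(\eta,s)$. Applying Proposition 2.3 to $g_N$ and to $g_N(\cdot+h')$, and using Fatou's lemma, we get
$$\|G-\theta(\mathfrak s)\|_{L^2}\le2\varepsilon,\qquad\|G'-\theta(\mathfrak s+h')\|_{L^2}\le2\varepsilon+\varepsilon\|\ell(\eta)\|_{L^2}.\tag{2.2}$$

*Conditioning on $\mathfrak z$.* For each $a\in Z^*$, the variable $a(\eta)$ lies in the $L^2$-closure of $\{m(\eta):m\in Y^*\}$. To see this, let $b\in L^2$ be orthogonal to all $m(\eta)$. Then $E[b\eta]\in Z$ is annihilated by $Y^*$, so it is zero, and $b$ is orthogonal to $a(\eta)$.

Write $\mathfrak s=\mathfrak s_1+\mathfrak s_2$, where $\mathfrak s_1$ is the coordinatewise orthogonal projection of $\mathfrak s$ on the closure of $\{m(\mathfrak z):m\in Y^*\}$. Then $\mathfrak s_1$ is a function of $\mathfrak z$, while $\mathfrak s_2$ is normal and independent of $\mathfrak z$. Let $a\in V^*$ have norm at most 1, and extend it to $Z$ with the same norm. By the preceding paragraph,
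$$\|a(\mathfrak s_2)\|_{L^2}=\inf_{m\in Y^*}\|a(s)-m(\eta)\|_{L^2}\le\|a(s)-a(\eta)\|_{L^2}\le\varepsilon.$$
So (F3) gives $\operatorname{Var}(\theta(\mathfrak s)\mid\mathfrak z)\le\varepsilon^2$. By (2.2), $E[\theta(\mathfrak s)\mid\mathfrak z]$ is within $2\varepsilon$ of $\psi(\mathfrak z)$ in $L^2$. Therefore
$$\|\theta(\mathfrak s)-\psi(\mathfrak z)\|_{L^2}\le3\varepsilon.$$

*Translation.* Apply (F4) to $(\mathfrak z,\mathfrak s)$ and the functional $(y,v)\mapsto\ell(y)$. The corresponding translation is $(h,h')$, so
$$E|\theta(\mathfrak s+h')-\psi(\mathfrak z+h)|=E\big[L_\ell\,|\theta(\mathfrak s)-\psi(\mathfrak z)|\big]\le3\varepsilon\|L_\ell\|_{L^2}.$$
Together with (2.2), this yields
$$E|G'-\psi(\mathfrak z+h)|\le\varepsilon\big(2+\|\ell(\eta)\|_{L^2}+3\|L_\ell\|_{L^2}\big).$$
Both $\psi$ and the law of $(\mathfrak z,G')$ were fixed before $\varepsilon$ was chosen. Hence the left side is zero. □

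## 3. Mean Difference Quotients and Convergence in Distribution

Let $f:Z\to\mathbb R^n$ be Lipschitz. A function that is Lipschitz only on a neighborhood of $\bar z$ can be extended from there, one coordinate at a time. By (F1) this changes $f(z_N)$ only on events of vanishing probability. Put
$$g_N(u)=\sqrt N\big(f(\bar z+u/\sqrt N)-Ef(z_N)\big),\tag{3.1}$$
and define the *mean difference quotients*
$$D_N(h)=Eg_N(w_N+h)=\sqrt N\,E\big[f(z_N+h/\sqrt N)-f(z_N)\big].$$
These first moments decide whether a joint limit exists.

**Theorem 3.1.** *Assume (1.5), and let $f:Z\to\mathbb R^n$ be Lipschitz. The following are equivalent:*

(i) *$D(h)=\lim_N D_N(h)$ exists for every $h\in H$;*

(ii) *for some constants $\bar x_N$, the pair $(w_N,\sqrt N(f(z_N)-\bar x_N))$ converges in distribution in $Y\times\mathbb R^n$;*

(iii) *$\sqrt N(f(z_N)-Ef(z_N))\rightsquigarrow\varphi$ for some $\varphi$.*

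*In that case $\varphi$ is the unique element of $L^2(\gamma;\mathbb R^n)$ with $E\varphi(\mathfrak z+h)=D(h)$ for all $h\in H$.*

**Proof.** Apply Theorem 2.4 to (3.1). Under (i), every subsequential limit $\psi$ satisfies $E\psi(\mathfrak z+h)=D(h)$ on $H$. By Proposition 2.2 there is only one such function, which proves (iii) and the last assertion. Under (iii), every $\psi$ equals $\varphi$ a.e., so $D_N(h)\to E\varphi(\mathfrak z+h)$. Clearly (iii) implies (ii).

Assume (ii), and write $\sqrt N(f(z_N)-\bar x_N)=g_N(w_N)+b_N$. Tightness forces the constants $b_N$ to be bounded. The sum is then bounded in $L^2$, so its mean $b_N$ converges. Hence $(w_N,g_N(w_N))$ converges, and Theorem 2.4 gives (iii). □

**Corollary 3.2.** *In the setting of Theorem 3.1, the limit $D$ exists and is linear on $H$ if and only if there is a bounded linear $A:Z\to\mathbb R^n$ such that*
$$\sqrt N(f(z_N)-Ef(z_N))-Aw_N\to0\quad\text{in probability.}$$

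**Proof.** If $\lambda$ is a Lipschitz constant of $f$, then $|D_N(h)|\le\lambda\|h\|$. A linear $D$ therefore extends to a bounded linear $A$ on $Z$. In both directions, apply Theorem 3.1 to $f-A$, whose mean difference quotients are $D_N(h)-Ah$. □

For instance, let $f(z)=\min_Kz$ on $C(K)$, with $K$ compact metric, and let $\bar z$ have a unique minimizer $\bar s$. The quotient $(f(z+th)-f(z))/t$ lies between the values of $h$ at minimizers of $z+th$ and of $z$. Hence $D(h)=h(\bar s)$, and under (1.5) the centered optimal value is asymptotically normal, with no entropy condition. This linear case is also within reach of the method of [**4**].

The next two results explain the form of the main theorem. First, an ordinary derivative at $\bar z$ no longer determines the limit.

**Example 3.3.** Take the observations in $\ell_1$ from Section 1, with $p_j=cj^{-4/3}$ and $Y=\ell_2$. Let $\beta_N(p)$ be the expected modulus of a sum of $\mathrm{Bin}(N,p)$ independent random signs. Then $\beta_N(p)\le\min(Np,\sqrt{Np})$. If $Np\to\mu>0$, then $\beta_N(p)$ tends to its Poisson analogue $\beta(\mu)>0$. By dominated convergence,
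$$N^{1/4}E\|z_N\|=\int_0^\infty\beta_N(p_{\lceil sN^{3/4}\rceil})\,ds\to b:=\int_0^\infty\beta(cs^{-4/3})\,ds\in(0,\infty).$$
By (F2), $\operatorname{Var}\|z_N\|\le2/N$. So $\tau(z)=\|z\|^2/b^2$ satisfies $\sqrt N\tau(z_N)\to1$ in probability.

Let $\Phi$ be the distribution function of $\mathfrak z^{(1)}$, and put
$$f(z)=\tau(z)\,\Phi\big(z^{(1)}/\tau(z)\big),\qquad f(0)=0.$$
The partial derivatives of $\tau\Phi(a/\tau)$ are $\Phi'$ and $\Phi-(a/\tau)\Phi'$, evaluated at $a/\tau$. Both are bounded, so $f$ is Lipschitz on the unit ball. Since $0\le f\le\tau$, its Fréchet derivative at $\bar z=0$ is zero. Yet $\sqrt Nf(z_N)$ converges, jointly with $w_N$, to $\Phi(\mathfrak z^{(1)})$, which is uniform on $[0,1]$.

Second, the uncentered formula (1.2) fails for some convex function whenever King's assumption on $w_N$ fails.

**Proposition 3.4.** *Assume (1.5), and suppose that $w_N$ does not converge in distribution in $Z$. Then there is a convex 1-Lipschitz function $f$, with Hadamard derivative zero at $\bar z$, such that $\sqrt N(f(z_N)-f(\bar z))$ does not tend to zero in probability.*

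**Proof.** Let $V_k$ be increasing finite-dimensional subspaces with dense union. Each $\ell(w_N)$, $\ell\in Z^*$, converges in distribution. If for every $\varepsilon>0$ some $k$ satisfied $\limsup_NP(\operatorname{dist}(w_N,V_k)>\varepsilon)\le\varepsilon$, then $w_N$ would be tight [**17**; §2.1], hence convergent. So there are $\varepsilon>0$ and $N_k\uparrow\infty$ with $P(\operatorname{dist}(w_{N_k},V_k)>\varepsilon)>\varepsilon$. Put
$$f(\bar z+u)=\sup_k\Big(\operatorname{dist}(u,V_k)-\frac{\varepsilon}{2\sqrt{N_k}}\Big)^+.$$
This function is convex and 1-Lipschitz. For $h\in\bigcup V_k$ we have $f(\bar z+th)=0$ when $|t|$ is small. By density and the Lipschitz property, the Hadamard derivative is zero. But $\sqrt{N_k}f(z_{N_k})\ge\varepsilon/2$ with probability greater than $\varepsilon$. □

## 4. Incremental Pseudo-Derivatives and the Central Limit Theorem

We now give conditions that can be read from the graph of a multifunction $F:Z\rightrightarrows\mathbb R^n$. As in [**13**], $F$ is closed-valued and *measurable*: the set $\{z:F(z)\cap C\neq\emptyset\}$ is Borel for every closed $C$. Such an $F$ has a Borel selection on its domain [**18**; §1].

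**Definition 4.1.** We call $F$ *Lipschitzian at $\bar z$ modulo $Y$* if there are a Lipschitz function $f:Z\to\mathbb R^n$, a constant $\kappa\ge0$ and an open neighborhood $U$ of $\bar z$ in $Z$ such that
$$\emptyset\ne F(z)\subset f(z)+\kappa\|z-\bar z\|_YB\qquad\text{for all }z\in U.\tag{4.1}$$
We write $\lambda$ for a Lipschitz constant of $f$, and $\bar x=f(\bar z)$.

A function that is Lipschitz near $\bar z$ has this property for every $Y$. When $Y=Z$ the property is equivalent to (1.1), and $f$ can be taken constant.

**Definition 4.2.** For $h\in Z$ and $\delta>0$, let $C_\delta(h)$ be the closure in $Y\times\mathbb R^n$ of the set of pairs $(u,(a'-a)/t)$ with
$$u\in Z,\quad0<t<\delta,\quad t\|u\|<\delta,\quad a\in F(\bar z+tu),\quad a'\in F(\bar z+tu+th).$$
The *incremental pseudo-derivative* $F^\Delta_{\bar z}(\cdot\,;h):Y\rightrightarrows\mathbb R^n$ is the multifunction whose graph is $\bigcap_{\delta>0}C_\delta(h)$.

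Thus $F^\Delta_{\bar z}(y;h)$ consists of the limits of the quotients $(a_k'-a_k)/t_k$ along sequences with
$$t_k\downarrow0,\qquad t_k\|u_k\|\to0,\qquad\|u_k-y\|_Y\to0.\tag{4.2}$$
The points $u_k$ may be unbounded in $Z$. Let $M_h$ be the set of $y$ at which $F^\Delta_{\bar z}(y;h)$ is a singleton. Let $c_h(y)$ be its element there, and put $c_h=0$ elsewhere.

**Proposition 4.3.** *Let $F$ be Lipschitzian at $\bar z$ modulo $Y$, and let $h,k\in Z$.*

(i) *$F^\Delta_{\bar z}(\cdot\,;h)$ has nonempty values, $M_h$ and $c_h$ are Borel, and $c_0=0$.*

(ii) *If $y\in M_h\cap M_{h+k}$ and $y+h\in M_k$, then $c_{h+k}(y)=c_h(y)+c_k(y+h)$.*

(iii) *If $Y=Z$ and $F^+_{\bar z}(\mathfrak z)$ is a.s. a singleton, then $\gamma(M_h)=1$ for every $h\in H$.*

**Proof.** For small $\delta$, (4.1) bounds the quotients in Definition 4.2:
$$|a'-a|/t\le\lambda\|h\|+\kappa\|u\|_Y+\kappa\|u+h\|_Y.\tag{4.3}$$
Sequences (4.2) exist because $Z$ is dense in $Y$, so the values are nonempty. Taking $a'=a$ shows that $c_0=0$. The multifunction is locally bounded and has closed graph. Hence the sets where its diameter is at least $1/m$ are closed, and $c_h$ is continuous on $M_h$. This proves (i).

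For (ii), fix a sequence (4.2), and choose values of $F$ at the points $\bar z+tu$, $\bar z+t(u+h)$ and $\bar z+t(u+h+k)$ along it. The three difference quotients are bounded, so they converge to $c_h(y)$, $c_k(y+h)$ and $c_{h+k}(y)$. The third is the sum of the first two.

For (iii), suppose that $F^+_{\bar z}(y)$ and $F^+_{\bar z}(y+h)$ are singletons. Along (4.2), the quotients $(a-\bar x)/t$ and $(a'-\bar x)/t$ are bounded by (1.1), so they converge to these two points. Hence $y\in M_h$. By (F4), this applies to $\gamma$-almost every $y$ when $h\in H$. □

In the main theorem, $\sigma$ denotes a Borel function that is a selection of $F$ on $U$ and equals $f$ outside $U$.

**Theorem 4.4.** *Assume (1.4), and suppose that $E\|\xi\|^2<\infty$ or that $Y=Z$. Let $F$ be closed-valued and measurable, and suppose that*

(i) *$F$ is Lipschitzian at $\bar z$ modulo $Y$;*

(ii) *for each $h\in H$, the set $F^\Delta_{\bar z}(\mathfrak z;h)$ is a.s. a singleton.*

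*Then the equations*
$$F^\Delta_{\bar z}(\mathfrak z;h)=\{\varphi(\mathfrak z+h)-\varphi(\mathfrak z)\}\quad\text{a.s.},\qquad h\in H,\tag{4.4}$$
*have a solution $\varphi\in L^2(\gamma;\mathbb R^n)$, and any two Borel solutions differ a.e. by a constant. There are constants $\bar x_N\to\bar x$ such that all random vectors $x_N$ with $P(x_N\in F(z_N))\to1$ satisfy*
$$\big(w_N,\sqrt N(x_N-\bar x_N)\big)\to(\mathfrak z,\varphi(\mathfrak z))\quad\text{in distribution in }Y\times\mathbb R^n.\tag{4.5}$$
*If $E\|\xi\|^2<\infty$, one may take $\bar x_N=E\sigma(z_N)$ and the solution with $E\varphi(\mathfrak z)=0$. If $Y=Z$, one may take $\bar x_N=\bar x$ and a solution with $\varphi(\mathfrak z)\in F^+_{\bar z}(\mathfrak z)$ a.s.*

**Proof.** Define $g_N$ from $f$ by (3.1). Under (1.5), Theorem 2.4 applies to $g_N$. For the assertions about $Y=Z$ we take $f\equiv\bar x$. Then $g_N=0$, and the conclusion of Theorem 2.4 holds trivially with $\psi=0$. Put
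$$v_N^h=\sqrt N\big(\sigma(z_N+h/\sqrt N)-Ef(z_N)\big),\qquad v_N=v_N^0.$$
By (4.1),
$$|v_N^h-g_N(w_N+h)|\le\kappa\|w_N+h\|_Y.\tag{4.6}$$
In particular, $v_N$ is tight.

*Step 1: the increments converge.* Fix $h\in H$ and let $d_N=\sqrt N(\sigma(z_N+h/\sqrt N)-x_N)$. By (F1), $z_N\to\bar z$ in probability in $Z$. So for each $\delta>0$, the pair $(w_N,d_N)$ lies in $C_\delta(h)$ with probability tending to one. The pairs are tight by (4.3). By the Portmanteau theorem, every limit law is carried by each closed set $C_\delta(h)$, hence by the graph of $F^\Delta_{\bar z}(\cdot\,;h)$. Hypothesis (ii) now gives $d_N\rightsquigarrow c_h$.

For $h=0$ this says that $\sqrt N(\sigma(z_N)-x_N)\to0$ in probability. We may therefore assume $x_N=\sigma(z_N)$, and then
$$v_N^h-v_N\rightsquigarrow c_h\qquad\text{for all }h\in H.\tag{4.7}$$

*Step 2: every limit point is a function of $\mathfrak z$.* From any subsequence extract one along which the conclusion of Theorem 2.4 holds, with limit $\psi$, and $(w_N,v_N)$ converges to some $(\mathfrak z,v)$. Passing to the limit in (4.6) and using (4.7), we find for each $h\in H$
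$$|v+c_h(\mathfrak z)-\psi(\mathfrak z+h)|\le\kappa\|\mathfrak z+h\|_Y\quad\text{a.s.}\tag{4.8}$$
Let $\{k_j\}$ be dense in $H$ for the norm of $Y$. By (F4), for $\gamma$-almost every $y$ and every $m\ge1$, there is a first term $k=k(y,m)$ of this sequence with $\|y+k\|_Y<1/m$. For this $k$ put $\varphi_m(y)=\psi(y+k)-c_k(y)$, which defines a Borel function. Since (4.8) holds a.s. for all $k_j$ at once, $|v-\varphi_m(\mathfrak z)|\le\kappa/m$ a.s.

Thus $v=\varphi(\mathfrak z)$ a.s., where $\varphi=\lim\varphi_m$. Taking $h=0$ in (4.8) gives
$$|\varphi(y)-\psi(y)|\le\kappa\|y\|_Y\quad\gamma\text{-a.e.},\tag{4.9}$$
so $\varphi$ is square integrable.

*Step 3: this function solves (4.4).* Fix $h\in H$. Translation by $h$ preserves null sets. Hence (4.8) gives, for almost every $y$ and all $j$,
$$|\varphi(y+h)+c_{k_j}(y+h)-\psi(y+h+k_j)|\le\kappa\|y+h+k_j\|_Y,$$
$$|\varphi(y)+c_{h+k_j}(y)-\psi(y+h+k_j)|\le\kappa\|y+h+k_j\|_Y.$$
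Proposition 4.3(ii) also applies for almost every $y$ and all $j$. Subtracting, we obtain
$$|\varphi(y+h)-\varphi(y)-c_h(y)|\le2\kappa\inf_j\|y+h+k_j\|_Y=0.$$
This is (4.4). Uniqueness up to a constant follows from Proposition 2.2(ii).

*Step 4: the constant.* Suppose that (1.5) holds. The variables $\|w_N\|_Y$ are tight and, by (F2), have bounded variances. They are therefore bounded in $L^2$, and by (4.6) so is $v_N$. Along the subsequence of Step 2 it follows that
$$\sqrt N(\sigma(z_N)-E\sigma(z_N))=v_N-Ev_N\rightsquigarrow\varphi-E\varphi(\mathfrak z).$$
By Step 3 this limit does not depend on the subsequence, which proves (4.5). Also $|\sigma(z)-\bar x|\le(\lambda+\kappa)\|z-\bar z\|$, so $E\sigma(z_N)\to\bar x$ by (F1).

Suppose instead that $Y=Z$ and $f\equiv\bar x$. By (4.9), every subsequential limit satisfies $|\varphi(y)|\le\kappa\|y\|$ a.e. Two such functions cannot differ by a nonzero constant, because $0$ lies in the support of $\gamma$. Hence (4.5) holds with $\bar x_N=\bar x$. Finally, $(w_N,v_N)$ lies in $\sqrt N[\operatorname{gph}F-(\bar z,\bar x)]$ with probability tending to one. The Portmanteau argument of Step 1 then gives $\varphi(\mathfrak z)\in F^+_{\bar z}(\mathfrak z)$ a.s. □

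By Proposition 4.3(iii), King's hypotheses imply (i) and (ii) with $Y=Z$, so the theorem contains (1.2). That case uses only (1.4) and not independence. When $Y\ne Z$, our proof does use independence, and it gives no rate for the bias $\bar x_N-\bar x$.

Condition (ii) is sufficient but not necessary. In Example 3.3, letting $t_k$ decrease fast enough shows that $0\in f^\Delta_0(y;h)$ for all $y$ and $h$. So (ii) would force a constant limit, whereas the limit is uniform. For Lipschitz functions, the exact condition is that of Theorem 3.1.

To obtain (1.3), take $Y=\ell_2$. Dominated convergence gives
$$f_0^\Delta(y;h)=\Big\{\sum_j\big(|y^{(j)}+h^{(j)}|-|y^{(j)}|\big)\Big\}.$$
The series in (1.3) has independent centered terms with summable variances. It therefore converges a.s. and in $L^2$, and it is the mean-zero solution of (4.4).

We finish with a case in which the functional does not split over coordinates, and in which (ii) holds whatever the distribution of the observations.

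**Corollary 4.5.** *Let $Z$ be the space of self-adjoint trace class operators on a separable complex Hilbert space, with the trace norm. If $E\|\xi\|^2<\infty$, then $\sqrt N(\|z_N\|-E\|z_N\|)$ converges in distribution.*

**Proof.** Let $Y$ be the space of self-adjoint Hilbert–Schmidt operators. It is a Hilbert space, so (1.4) holds. Take a sequence (4.2), and put $A_k=\bar z/t_k+u_k$. By Theorem 4.4, it suffices to show that $\|A_k+h\|-\|A_k\|$ has a limit depending only on $\bar z$, $y$ and $h$. This expression is 1-Lipschitz in $h$, so we may assume that $h$ has finite rank $\rho$.

Let $\theta(x)=\sqrt{x^2+\varepsilon^2}-\varepsilon$, and let $n_A(x)$ count the singular values of $A$ that exceed $x$. For $A\in Z$,
$$\|A\|-\operatorname{tr}\theta(A)=\int_0^\infty n_A(x)(1-\theta'(x))\,dx.$$
The min-max principle gives $|n_{A+h}-n_A|\le\rho$, and $\int_0^\infty(1-\theta')=\varepsilon$. Hence $\|A_k+h\|-\|A_k\|$ is within $\rho\varepsilon$ of
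$$\operatorname{tr}\theta(A_k+h)-\operatorname{tr}\theta(A_k)=\int_0^1\operatorname{tr}\big(h\,\theta'(A_k+sh)\big)\,ds.$$
(This identity holds for polynomials vanishing at 0, and extends to $\theta$ by $C^1$ approximation.) Since $\varepsilon$ is arbitrary and $|\theta'|\le1$, it is enough to show that $\theta'(A_k)$ has a strong limit depending only on $\bar z$ and $y$. The same argument then applies with $u_k+sh$ in place of $u_k$.

Suppose that $\bar ze=\mu e$ with $\mu\ne0$. Then $(A_k-\mu/t_k)e=u_ke$ is bounded, so the spectral measure of $A_k$ at $e$ escapes to $\operatorname{sgn}(\mu)\infty$. Hence $\theta'(A_k)e\to\operatorname{sgn}(\mu)e$, and $(A_k-\zeta)^{-1}e\to0$ for nonreal $\zeta$. These vectors span a dense subspace of $(\ker\bar z)^\perp$. On that space, therefore, $\theta'(A_k)$ converges strongly and the resolvents tend strongly to zero.

Let $y_0$ be the compression of $y$ to $\ker\bar z$, and let $e\in\ker\bar z$. Then $(A_k-\zeta)e\to(y_0-\zeta)e+e'$ for some $e'\perp\ker\bar z$. Applying the uniformly bounded resolvents gives $(A_k-\zeta)^{-1}(y_0-\zeta)e\to e$. Thus $(A_k-\zeta)^{-1}\to(y_0-\zeta)^{-1}$ strongly on $\ker\bar z$.

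The functions $(x-\zeta)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, so $\chi(A_k)e\to\chi(y_0)e$ for every $\chi\in C_0(\mathbb R)$. Choosing $\chi=1$ on the spectrum of $y_0$, we conclude that
$$\theta'(A_k)e=(\theta'\chi)(A_k)e+\theta'(A_k)\big(e-\chi(A_k)e\big)\to\theta'(y_0)e.\qquad\square$$

For example, take $\xi=X\otimes X-\Sigma_0$, where $X$ is a random vector in the Hilbert space with a finite fourth moment and $\Sigma_0\in Z$ is arbitrary. The trace distance from the sample second-moment operator to $\Sigma_0$, centered at its mean and multiplied by $\sqrt N$, then has a limit law. No further condition on the decay of the eigenvalues is required.
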